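# Generalization errors of the simple perceptron by counting: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng (1998) used extreme value theory to derive a formula for the generalization error of the simple perceptron in the case of worst learning, with inputs on $m$ parallel lines in $\mathbb R^m$. We compute this error exactly, for every number $t$ of examples, by a symmetry argument of a few lines. It is asymptotic to $m/t$. This proves Feng's formula for $m=1,2$ and shows that it is false for every $m\ge3$. The published theorem therefore has no proof as stated, and we prove the corrected theorem, in all dimensions and under the same or weaker hypotheses. We also locate the error in the original derivation and treat the high-order perceptron.

## 1. Introduction

The generalization error of a learning machine often decays like a constant divided by the number $t$ of examples. Finding the constant is usually harder than finding the rate. Three approaches bear on the case considered here.

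• Uniform convergence, originating with Vapnik and Chervonenkis [9], controls all hypotheses that fit the examples. It gives orders of magnitude rather than exact constants. See [8] for recent sharp results on halfspaces.

• Feng [3] proposed to express the error of a particular perceptron through the smallest inputs and to evaluate it by extreme value theory. The approach was pursued in [4] and applied to support vector machines in [5].

• The leave-one-out argument treats the test input and the examples symmetrically. It underlies Efron's identity for random convex hulls [2], the prediction bounds of Haussler, Littlestone and Warmuth [7], and the sampling lemma of Gärtner and Welzl [6]. The version closest to ours is Calafiore's [1], which expresses the expected violation probability of a sampled convex program through its expected number of support constraints.

The main theorem of [3] asserts that, for fixed input dimension $m$ and $t\to\infty$,

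$$
\epsilon(t,m)\sim\frac{c_m}{t},\qquad c_1=1,\qquad c_m=\frac{(m-1)!}{(m-1)^{m-1}}\left(\frac m2+1\right)\quad(m\ge2).\tag{1}
$$

It is printed as an equality, but the lemmas behind it are limits in $t$. The derivation uses limit laws for order statistics, a reduction to uniform inputs and an $(m-1)$-fold series over the ranks of the examples that determine the learnt plane.

We replace all three steps by the leave-one-out argument. A new input is misclassified exactly when it is the smallest positive input on its line, and each line has at most one such input. Counting these inputs gives the coefficient $m$, which equals $c_m$ only for $m\le2$.

The leave-one-out idea belongs to the works just cited, and the model is Feng's. Our contribution is to apply the one to the other and so correct (1). We know of no earlier correction, though we have not consulted the full texts of [4, 5]. No result from the references is used in our proofs.

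## 2. The set-up

### 2.1. The model

The inputs $\boldsymbol\xi(1),\boldsymbol\xi(2),\ldots$ are independent, identically distributed points of $\mathbb R^m$. Their first coordinate $\xi_1$ has no atoms, so almost surely the values $\xi_1(\tau)$ are distinct and nonzero. The target function is $\operatorname{sign}(\xi_1)$, and we call an input *positive* or *negative* accordingly. The first $t$ inputs are the *examples*. From them the machine produces an output function $h$ with values $\pm1$. Angular brackets denote expectation.

### 2.2. Generalization errors

As in the calculations of [3], the generalization error is

$$
\epsilon(t,m)=P\big(h(\boldsymbol\xi(t+1))\ne\operatorname{sign}\xi_1(t+1)\big).
$$

In worst learning, the separating plane is pushed against the examples of one class. Below, 'left' means the direction of decreasing $x_1$.

*Assumption 1.* The learnt plane is not parallel to the $x_1$-axis, passes through $m$ positive examples, and has no positive example strictly to its left. The output is $-1$ strictly to its left and $+1$ elsewhere.

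This is assumption 1 of [3] in the form in which it is used there (section 2.3 and equations (12) and (13) of that paper). Proposition 2 below shows that allowing the plane to rest on examples of either class does not rescue (1).

### 2.3. Extreme values

Let $L_1$ be the $x_1$-axis. For $2\le j\le m$, let $L_j$ be its translate by the $j$th coordinate unit vector.

*Assumption 2.* The inputs lie on $L_1\cup\dots\cup L_m$, and

$$
q_j:=P(\boldsymbol\xi\in L_j,\ \xi_1>0)>0,\qquad j=1,\ldots,m.
$$

Assumption 2 of [3] makes the lines equally likely. We allow unequal probabilities and a different law of $\xi_1$ on each line. By the *uniform model* we mean the case in which the lines are equally likely and $\xi_1$ is uniform on $[0,1]$, independently of the line. Feng carries out his calculation in this model, where $q_j=1/m$. Its symmetric version has $q_j=1/(2m)$.

The only extreme values we need are the minima on the separate lines,

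$$
M_j=\min\{\xi_1(\tau):\ \tau\le t,\ \boldsymbol\xi(\tau)\in L_j,\ \xi_1(\tau)>0\},
$$

with $\min\emptyset=+\infty$.

## 3. The simple perceptron

We first identify the output function.

*Lemma 1.* If all $M_j$ are finite, exactly one plane satisfies assumption 1, and

$$
\text{for }\boldsymbol x\in L_j,\qquad h(\boldsymbol x)=-1\iff x_1<M_j.\tag{2}
$$

*Proof.* Such a plane meets each line once, so its $m$ positive examples lie one on each line. No positive example lies to its left, so the one on $L_j$ has first coordinate $M_j$. The unique plane through these points is $x_1=M_1+\sum_{j\ge2}(M_j-M_1)x_j$, and it satisfies assumption 1. □

If some $M_j$ is infinite, no plane satisfies assumption 1, and we take (2) as the definition of $h$. This case is not discussed in [3]. Its probability is at most $\sum_j(1-q_j)^t$, so any other convention changes $\epsilon(t,m)$ by an exponentially small amount.

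*Theorem 1.* Under assumptions 1 and 2, for all $m,t\ge1$,

$$
\epsilon(t,m)=\frac1{t+1}\sum_{j=1}^m\left[1-(1-q_j)^{t+1}\right].\tag{3}
$$

In particular, $\epsilon(t,m)\sim m/t$ as $t\to\infty$.

*Proof.* Among $\boldsymbol\xi(1),\ldots,\boldsymbol\xi(t+1)$, call an input a *leader* if it is the leftmost positive input on its line. By (2), $\boldsymbol\xi(t+1)$ is misclassified exactly when it is a leader. The $t+1$ inputs are independent and identically distributed, so each is a leader with the same probability. Hence $(t+1)\epsilon(t,m)$ is the expected number of leaders. The line $L_j$ has exactly one leader unless it receives no positive input, which happens with probability $(1-q_j)^{t+1}$. Summing over $j$ gives (3). □

*Corollary 1.* Formula (1) is true for $m=1,2$ and false for every $m\ge3$.

*Proof.* We have $c_1=1$ and $c_2=2$. For $m\ge3$, the product $(m-1)!/(m-1)^{m-1}=\prod_{i=1}^{m-1}i/(m-1)$ is at most its first factor, and hence at most $1/2$. Thus

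$$
c_m\le\frac m4+\frac12<\frac m2,\tag{4}
$$

whereas the true coefficient is $m$. □

This completes the proof and the correction. The rest of this section checks the result independently and explains the discrepancy.

*Example 1.* In the uniform model, the probability of error given the examples is $m^{-1}\sum_j\min(M_j,1)$. For $0\le x<1$, the event $M_j>x$ says that all $t$ examples avoid a set of probability $x/m$. Therefore $P(M_j>x)=(1-x/m)^t$, and

$$
\epsilon(t,m)=\int_0^1\left(1-\frac xm\right)^t\mathrm dx=\frac m{t+1}\left[1-\left(1-\frac1m\right)^{t+1}\right],\tag{5}
$$

in agreement with (3). For $m=3$ and $m=4$ the coefficients are $3$ and $4$, while (1) gives $5/4$ and $2/3$.

To see where (1) comes from, stay in the uniform model with $m\ge2$. List the examples in increasing order of $\xi_1$ and record the index of the line of each. These indices are independent, uniform on $\{1,\ldots,m\}$, and independent of the ordered values of $\xi_1$. Extend them to an infinite sequence with the same properties.

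Let $k_1,\ldots,k_{m-1}\ge1$ be the differences between successive positions at which a new index appears. The display before equation (14) of [3] gives these differences the probability

$$
\frac{m!}{m^{1+k_1+\cdots+k_{m-1}}}.\tag{6}
$$

However, once $i$ indices have appeared, each of the next $k_i-1$ terms may be any of those $i$ indices. The correct probability is therefore (6) multiplied by $\prod_{i=1}^{m-1}i^{k_i-1}$. This factor is identically one only for $m=2$.

Expression (6) counts just the sequences in which every intermediate term repeats its predecessor. For $m=3$ it omits, for instance, those beginning $1,2,1,3$. Call a maximal block of equal consecutive indices a *run*. The sequences counted form the event $A$ that the first $m$ runs have distinct indices. Let $R_i$ be the position at which the $i$th run starts, and put $A_t=A\cap\{R_m\le t\}$. The published coefficient is exactly the contribution of this event.

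*Proposition 1.* In the uniform model with $m\ge2$,

$$
\lim_{t\to\infty}t\,P\big(A_t\text{ occurs and }\boldsymbol\xi(t+1)\text{ is misclassified}\big)=c_m.
$$

*Proof.* Expression (6) is the probability that $A$ occurs and the first $m-1$ runs have lengths $k_1,\ldots,k_{m-1}$. Summing it gives $P(A)=(m-1)!/(m-1)^{m-1}$. Dividing (6) by $P(A)$ shows that, given $A$, each of these lengths equals $k$ with probability $(m-1)m^{-k}$, and so has mean $m/(m-1)$. Hence

$$
\Big\langle\frac1m\sum_{i=1}^mR_i\ \Big|\ A\Big\rangle=\frac1m\sum_{i=1}^m\left(1+\frac{(i-1)m}{m-1}\right)=\frac m2+1.
$$

On $A_t$, the minima $M_j$ are the values of ranks $R_1,\ldots,R_m$. The $r$th smallest of $t$ uniform variables has mean $r/(t+1)$, since this mean is the probability that a further uniform variable ranks among the lowest $r$ of all $t+1$. By independence of the indices and the ordered values, the probability in the statement is

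$$
\frac1{t+1}\Big\langle I_{A_t}\,\frac1m\sum_{i=1}^mR_i\Big\rangle,
$$

where $I$ denotes an indicator. By monotone convergence, the expectation tends to $P(A)(m/2+1)=c_m$. □

The wording of assumption 1 in [3] does not say to which class the $m$ examples on the plane belong. No choice of them yields (1) for $m\ge3$, even a choice made with knowledge of the target.

*Proposition 2.* Let the lines be equally likely, and let $\xi_1$ be uniform on $[-1,1]$, independently of the line. Let $G$ be the event that every line carries examples of both signs. In place of assumption 1, suppose that on $G$ the output is the sign of a nonzero affine function $f$ which vanishes at $m$ examples, is nonnegative at the positive examples and is nonpositive at the negative ones. Then

$$
\liminf_{t\to\infty}t\,\epsilon(t,m)\ge m/2.
$$

By (4), this exceeds $c_m$ for all $m\ge3$.

*Proof.* On $G$, the sign conditions make the coefficient of $x_1$ in $f$ nonnegative. If it were zero, they would force $f$ to vanish on all the lines, and hence on their affine span $\mathbb R^m$. So it is positive. The plane $f=0$ then meets each line once, necessarily at an example.

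Let $D_j$ be the least value of $|\xi_1|$ among the examples on $L_j$, with $D_j=1$ if there are none. On $G$, the probability of error given the examples is at least $\sum_jD_j/(2m)$, a quantity that never exceeds $1/2$. Thus

$$
\epsilon(t,m)\ge\tfrac12\langle D_1\rangle-\tfrac12P(G^c).
$$

Since $P(D_1>x)=(1-x/m)^t$ for $0\le x<1$, the mean $\langle D_1\rangle$ is the integral in (5), which is asymptotic to $m/t$. Finally, $P(G^c)\le2m(1-1/(2m))^t$ is exponentially small. □

*Remark 1.* The extension to unequal line probabilities, stated after the main theorem of [3], is contained in corrected form in (3). These probabilities affect only the exponentially small terms.

*Remark 2.* Theorem 1 also covers any target plane that crosses the lines. Such a plane has the form $x_1=g(x_2,\ldots,x_m)$ with $g$ affine. Replacing $x_1$ by $\pm(x_1-g)$ preserves each line, maps planes to planes, and reduces the problem to the one above.

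## 4. High-order perceptron

For $m=1$, lemma 4 of [3] models the perceptron of order $p>0$ by raising the learnt threshold to the power $p$. The rule for $m>1$ is not written out there. We take it to be the same operation on each line, so that $M_j^p$ replaces $M_j$ in (2). Denote the resulting error by $\epsilon_p(t,m)$.

*Theorem 2.* In the uniform model, for fixed $m\ge1$ and $p>0$,

$$
\epsilon_p(t,m)\sim\Gamma(p+1)\left(\frac mt\right)^p\qquad(t\to\infty).
$$

*Proof.* As in example 1, and with the substitution $u=tx/m$,

$$
\epsilon_p(t,m)=\langle\min(M_1,1)^p\rangle=\int_0^1px^{p-1}\left(1-\frac xm\right)^t\mathrm dx=\left(\frac mt\right)^p\int_0^{t/m}pu^{p-1}\left(1-\frac ut\right)^t\mathrm du.
$$

The last integrand is bounded by $pu^{p-1}\mathrm e^{-u}$ and converges to it. By dominated convergence, the integral tends to $\Gamma(p+1)$. □

Under this reading, the factor $c_m$ in theorem 2 of [3] should be replaced by $m^p$.

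## 5. Conclusions

In Feng's model of worst learning, each of the $m$ lines contributes $1/(t+1)$ to the generalization error, less an explicit exponentially small term. The proof needs only the symmetry of the $t+1$ inputs, which also explains why the coefficient does not depend on their distribution along the lines. The published coefficient is correct in dimensions one and two. In higher dimensions it accounts for only some of the possible orderings of the examples.

We make no claim for inputs that are not confined to the $m$ lines. There assumption 1 generally admits several planes, and a rule for choosing among them must be specified before the error is defined.
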